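# Minimax Optimal Sparse Online Learning of the Koopman Operator

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Koopman operator describes a nonlinear stochastic system through its linear action on observables. Hou, Sanjari, Dahlin, Koppel and Bose learn it online from one trajectory with a sparse kernel dictionary, in the mis-specified setting where the dynamics leave the reproducing kernel Hilbert space (RKHS). Their error bound contains a constant that does not vanish, and they do not bound the size of the dictionary. We give a sparse online algorithm that converges to the true operator under their assumptions on the system and in their norm. We then determine the optimal error jointly in the trajectory length, the mixing time and the dictionary size. The algorithm attains this error, and the upper and lower bounds match without logarithmic factors. The analysis rests on a randomized admission rule under which compressing the inputs acts as regularization and compressing the outputs acts as centered noise.

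**Keywords.** Koopman operator, conditional mean embedding, reproducing kernel Hilbert space, online sparsification, mixing time, minimax rate

## 1. Introduction

A Markov process with transition kernel $P$ can be studied through the way it propagates functions of the state. This propagation is the Koopman operator,
$$
(Kg)(x)=\int g(y)\,P(dy|x),
$$
which is linear even when the dynamics are not. We consider learning the action of $K$ on an RKHS $\mathcal H$ from a single trajectory. The trajectory is read once, and only a small dictionary of states is stored.

Hou et al. [1] study this problem when $K$ maps $\mathcal H$ into a larger space $[\mathcal H]^\beta$, $0<\beta<1$, with Hilbert–Schmidt (HS) norm at most $B_{\rm src}$. They combine stochastic operator gradient descent with a threshold rule for sparsification. For uniformly ergodic processes, their main result [1, Theorem 6.5] has the form
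$$
\mathbb E\|K_t-K\|^2_{{\rm HS}(\mathcal H,[\mathcal H]^\beta)}\le(\text{terms controlled by the step-sizes})+2B_{\rm src}^2 .
$$
Their proof shows that the iterates approach a regularized operator. As a bound on the distance to $K$, however, the inequality is also satisfied by the zero operator. They leave the tightness of their bounds as an open question.

Other work treats parts of the problem. For independent samples, optimal batch rates are due to Li et al. [2] and Kostic et al. [3], and stochastic approximation without sparsification is analyzed in [8]. Kachaiev et al. [4] study batch Koopman regression on a uniformly ergodic trajectory in the well-specified case. Their later work [5] obtains capacity-dependent rates for well-specified scalar prediction on stationary trajectories. In realizable least squares, the mixing time can be absent from the leading error term; see [7] for finite dimensions and [6] under a hypercontractivity condition.

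On the computational side, a dictionary of about the effective dimension suffices for scalar kernel regression [11]. Batch upper bounds for compressed operator estimators appear in [9, 10]. Sparse second-order online kernel methods go back to Engel et al. [12], and regret bounds for scalar outputs appear in [13, 14]. To our knowledge, none of these works determines the optimal error jointly in sample size, mixing time and dictionary size, even for batch methods.

### 1.1. Our Contributions

Let $t$ be the number of transitions, $\tau$ the mixing time, and $m$ the expected dictionary size. Let $p\in(0,1]$ be the capacity exponent of the kernel. The value $p=1$ imposes no condition.

- Under the assumptions of [1] on the system, our estimates converge to $K$ in ${\rm HS}(\mathcal H,[\mathcal H]^\beta)$, almost surely and in mean square, with a sublinear dictionary (Theorem 5.1). This removes the term $2B_{\rm src}^2$.

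- For $0\le\gamma\le\beta\le1$, the mean squared error in ${\rm HS}(\mathcal H,[\mathcal H]^\gamma)$ is at most a constant times
$$
\mathcal R_\gamma:=t^{-\frac{\beta-\gamma}{\beta+p}}+\Big(\frac{\tau}{t}\Big)^{\beta-\gamma}+m^{-\frac{\beta-\gamma}{p\max\{1,\beta+p\}}}\tag{1}
$$
(Theorem 5.4 and Corollary 5.5). No estimator with the dictionary representation used in [1], online or batch, has a smaller worst-case order (Theorem 5.7).

- When $\beta+p\ge1$, the first two terms of (1) are optimal among all estimators. When $\beta+p<1$ and $\gamma=0$, a clipped variant improves the second term to $(\tau/t)^{\beta/(\beta+p)}$, which is again optimal among all estimators (Theorems 5.6 and 5.7).

## 2. RKHS Preliminaries

Let $\mathbb X$ be a Borel subset of a Euclidean space. Let $\mathcal H$ be a separable RKHS on $\mathbb X$ with kernel $\kappa$ and feature map $\phi(x)=\kappa(\cdot,x)$. Any bounded measurable kernel can be rescaled to satisfy the following.

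**Assumption 1.** The kernel is measurable and $\kappa(x,x)\le1$ for all $x$.

We write $(f\otimes g)h=\langle g,h\rangle f$. An unadorned norm is the norm of $\mathcal H$ for vectors and the HS norm for operators.

Given a probability measure $\pi$, let $C_{XX}=\int\phi\otimes\phi\,d\pi$, with nonzero eigenvalues $\sigma_i$. Then $\sum_i\sigma_i\le1$. The eigenfunctions $e_i\in\mathcal H$ can be chosen so that $(e_i)$ is orthonormal in $L_2(\pi)$ and $(\sqrt{\sigma_i}e_i)$ is orthonormal in $\mathcal H$. The intermediate space $[\mathcal H]^\gamma$ consists of the series $\sum_ib_ie_i$ with finite squared norm $\sum_i\sigma_i^{-\gamma}b_i^2$; see [23].

For $v\in L_2(\pi;\mathcal H)$, let $\|v\|_0$ be its $L_2$ norm and put $v_i=\int ve_i\,d\pi$. For $\gamma>0$, set
$$
\|v\|_\gamma^2=\sum_i\sigma_i^{-\gamma}\|v_i\|^2
$$
if $v=\sum_iv_ie_i$, and $\|v\|_\gamma=\infty$ otherwise.

An HS operator $U$ on $\mathcal H$ satisfies $\|U\phi\|_\gamma^2=\sum_i\sigma_i^{1-\gamma}\|U(\sqrt{\sigma_i}e_i)\|^2$. Since $\sigma^{1-\gamma}\le\lambda^{-\gamma}(\sigma+\lambda)$, we have
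$$
\|U\phi\|_\gamma^2\le\lambda^{-\gamma}\big(\|U\phi\|_0^2+\lambda\|U\|^2\big),\qquad\lambda>0,\ \gamma\in[0,1].\tag{2}
$$

For a positive trace-class operator $A$, put ${\rm ld}(A)=\log\det(I+A)$. This function is monotone, concave and subadditive. It satisfies ${\rm ld}(A)\le\operatorname{Tr}A$, and ${\rm ld}(cA)\le c\,{\rm ld}(A)$ for $c\ge1$. Define
$$
\mathcal L(\lambda)={\rm ld}(C_{XX}/\lambda)=\sum_i\log(1+\sigma_i/\lambda).
$$

## 3. The Koopman Operator via Conditional Mean Embedding

The conditional mean embedding of $P$ is $\mu(x)=\int\phi(y)P(dy|x)$. It satisfies $\|\mu(x)\|\le1$ and $(Kg)(x)=\langle g,\mu(x)\rangle$ for $g\in\mathcal H$.

An estimate $\hat\mu$ therefore defines an operator $(\hat Kg)(x)=\langle g,\hat\mu(x)\rangle$. If $\hat\mu=U\phi$, then $\hat K=U^*$. By Parseval's identity,
$$
\|\hat K-K\|_\gamma:=\|\hat\mu-\mu\|_\gamma
$$
is the HS norm of $\hat K-K$ from $\mathcal H$ to $[\mathcal H]^\gamma$, or to $L_2(\pi)$ when $\gamma=0$. The norm used in [1] is the case $\gamma=\beta$.

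## 4. Sparse Online Learning Algorithm

The algorithm receives pairs $(x_s,x_s^+)$. Given $x_s$ and all earlier pairs, $x_s^+$ has law $P(\cdot|x_s)$. The algorithm has two parameters, $\Lambda\ge\varepsilon>0$, and its random numbers are independent of the data.

### 4.1. Online Sparsification

Let $\mathcal D$ be the current dictionary, initially empty. Let $Q$ be the orthogonal projection onto $\{\phi(y):y\in\mathcal D\}^\perp$. To *offer* a state $x$ means the following.

1. Compute $r=Q\phi(x)$.
2. Add $x$ to $\mathcal D$ with probability $\|r\|^2/(\varepsilon+\|r\|^2)$.
3. Return the projection of $\phi(x)$ onto the span of the features of the updated dictionary.

This randomizes the approximate linear dependence test of [12]. Sampling by squared residuals is familiar from low-rank approximation [15, 16].

### 4.2. Preconditioned Operator Gradient Descent

We apply recursive least squares to the compressed features.

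**Algorithm 1.** Set $U_1=0$ and $V_0=\Lambda I$. For $s=1,\dots,t$, offer $x_s$ and then $x_s^+$, obtaining $z_s$ and $z_s^+$. Update
$$
V_s=V_{s-1}+z_s\otimes z_s,\qquad U_{s+1}=U_s-(U_sz_s-z_s^+)\otimes V_s^{-1}z_s .
$$
Output $\bar K_t=\bar U_t^*$, where $\bar U_t=t^{-1}\sum_{s=1}^tU_s$. Denote the final dictionary by $\mathcal D_t$.

In the Gram–Schmidt basis of the dictionary, a round takes $O(|\mathcal D|)$ kernel evaluations and $O(|\mathcal D|^2)$ time and memory. An offer is one triangular solve, and $V_s^{-1}$ is updated by the Sherman–Morrison formula. When a state is admitted, the matrices of the iterate and its average are padded with zeros. The matrix of $V_s^{-1}$ gains the diagonal entry $1/\Lambda$.

### 4.3. The Effect of Sparsification

Let $\mathcal F_s$ contain everything up to and including the offer of $x_s$. Let $Q_s$ be the value of $Q$ at that moment, and let $Q_{t+1}$ be its final value. For a vector or an HS operator $W$, define
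$$
|W|_s^2=\|W\|^2+\|Q_sW\|^2 .
$$
These Hilbert norms decrease with $s$, and $\|W\|^2\le|W|_s^2\le2\|W\|^2$. Also define
$$
\zeta_s=z_s^+-\mu(x_s),\qquad\ell_s=\langle z_s,V_s^{-1}z_s\rangle\in[0,1),
$$
$$
\Sigma=\mathbb E\sum_{s\le t}\big[\phi(x_s)\otimes\phi(x_s)+\phi(x_s^+)\otimes\phi(x_s^+)\big],\qquad\mathcal I(u)={\rm ld}(\Sigma/u).
$$

**Lemma 4.1.** Under Assumption 1, the following hold.

(a) For every deterministic HS operator $U$,
$$\mathbb E\sum_{s\le t}\|U(\phi(x_s)-z_s)\|^2\le\varepsilon\|U\|^2.$$

(b) For every $\mathcal F_s$-measurable HS operator $W$ and $\mathcal F_s$-measurable vector $a\in\mathcal H$,
$$
\mathbb E\big[\,|W+\zeta_s\otimes a|_{s+1}^2\,\big|\,\mathcal F_s\big]\le|W|_s^2+(2+4\varepsilon)\|a\|^2 .
$$

(c) $\mathbb E|\mathcal D_t|\le3\mathcal I(\varepsilon)$ and $\mathbb E\sum_{s\le t}\ell_s\le8\mathcal I(\Lambda)$.

The proof is in Appendix A. Part (b) is the central observation. The error $\zeta_s$ is biased, but the expected shrinkage of the norm pays for the bias. We can therefore treat $\zeta_s$ as a martingale difference with variance $2+4\varepsilon$.

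## 5. Convergence Analysis with Trajectory-Based Sampling

Let $X_1,X_2,\dots$ be a trajectory of $P$ with an arbitrary initial law. Unless stated otherwise, the algorithm receives $(x_s,x_s^+)=(X_s,X_{s+1})$. Total variation distance is the supremum of the difference over events.

**Assumption 2.** $P$ has an invariant law $\pi$, and $\sup_x\|P^\tau(\cdot|x)-\pi\|_{\rm TV}\le1/4$ for an integer $\tau\ge1$.

This is equivalent to the uniform geometric ergodicity assumed in [1]. Indeed, $P^\tau$ contracts total variation by a factor $1/2$, so
$$
\sup_x\|P^s(\cdot|x)-\pi\|_{\rm TV}\le2^{-\lfloor s/\tau\rfloor}.\tag{3}
$$

**Assumption 3.** $\|K\|_\beta=\|\mu\|_\beta\le B_{\rm src}$ for some $\beta\in(0,1]$.

**Assumption 4.** For some $p\in(0,1]$, $\mathcal L(\lambda)\le B_{\rm cap}\lambda^{-p}$ for all $\lambda>0$.

Assumption 4 always holds with $p=B_{\rm cap}=1$. For $p<1$, it follows from $\sigma_i=O(i^{-1/p})$. We write
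$$
\overline\alpha=\max\{1,\beta+p\},\qquad\underline\alpha=\min\{1,\beta+p\},\qquad B_0=6B_{\rm cap}+6 .
$$
The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide constants that depend only on $\beta,p,B_{\rm src},B_{\rm cap}$.

### 5.1. Asymptotic Convergence

Divide the transitions into consecutive epochs of lengths $2^k$, $k\ge1$. In epoch $k$, restart Algorithm 1 with $\Lambda=2^{k/2}$ and $\varepsilon=1$. Let $K_t$ be the output of the last epoch completed by time $t$. This schedule uses no knowledge of the system.

**Theorem 5.1.** Let Assumptions 1–3 hold with $\beta\in(0,1)$. Then $\|K_t-K\|_\beta\to0$ almost surely and in mean square. The expected number of stored states is $o(t)$, and it is $O(t^p)$ under Assumption 4.

The proof is in Appendix D.2. The corresponding result [1, Theorem 6.2] bounds the limiting squared error by $2B_{\rm src}^2$, under additional summability conditions on the gradient bias.

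### 5.2. Finite-Time Convergence Analysis

We first control the prediction errors $\delta_s=\mu(x_s)-U_s\phi(x_s)$ along the data. No mixing is needed for this step. The proof, in Appendix B, runs the classical Lyapunov argument for least squares [18] in the norms $|\cdot|_s$.

**Lemma 5.2 (Descent).** Let Assumption 1 hold. For a deterministic HS operator $U$, put
$$
M=6\Lambda\|U\|^2+4\sum_{s\le t}\mathbb E\|\mu(x_s)-U\phi(x_s)\|^2+8(2+4\varepsilon)\mathcal I(\Lambda).
$$
Then each of the following is at most $M$:
$$
\Lambda\max_{s\le t}\mathbb E\|U_s-U\|^2,\qquad\sum_{s\le t}\mathbb E\big[(1-\ell_s)\|\delta_s\|^2\big],\qquad(2+4\varepsilon)\sum_{s\le t}\mathbb E\ell_s .
$$

Next, we pass from errors along the trajectory to errors under $\pi$. Agarwal and Duchi [20] do this for stable algorithms by comparing iterates at a fixed lag, which costs a logarithmic factor under geometric mixing. We instead let regeneration determine the lag. The proof is in Appendix C.

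**Lemma 5.3 (Transfer to the invariant law).** Let Assumption 2 hold. Let $(x_s)_{s\ge1}$ be adapted to a filtration $(\mathcal F_s)$. Suppose that, for some integer $h\ge1$, the law of $x_{s+h}$ given $\mathcal F_s$ is $P^{2\tau}(\cdot|x_s)$.

Let $f_s\ge0$ be $\mathcal F_s$-measurable random functions on $\mathbb X$. Let $g_s,\Delta_s\ge0$ be random variables, with $\Delta_s$ measurable with respect to $\mathcal F_{s+h}$. If
$$
f_s(x_{s+jh})\le g_{s+jh}+\sum_{i=0}^{j-1}\Delta_{s+ih}\qquad\text{for all }s,j\ge1,\tag{4}
$$
then
$$
\sum_s\mathbb E\int f_s^2\,d\pi\le2\sum_s\mathbb Eg_s^2+24\sum_s\mathbb E\Delta_s^2 .
$$

Define the approximation error
$$
\mathcal A(\lambda)=\sum_i\min\{1,\lambda/\sigma_i\}\|\mu_i\|^2\le B_{\rm src}^2\lambda^\beta .
$$
Our main upper bound follows from the two lemmas; see Appendix D.1.

**Theorem 5.4.** Let Assumptions 1–3 hold. Run Algorithm 1 with $\Lambda=t\lambda\ge2\tau$ and $0<\varepsilon\le\Lambda$. There is a universal constant $C$ such that, for all $\gamma\in[0,\beta]$,
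$$
\mathbb E\|\bar K_t-K\|_\gamma^2\le2\sum_{\sigma_i\le\lambda}\sigma_i^{-\gamma}\|\mu_i\|^2+\frac{C}{\lambda^\gamma}\left(\mathcal A(\lambda)+\frac{(1+\varepsilon)\mathcal L(\lambda)+\tau}{t}\right).
$$
Moreover,
$$
\mathbb E|\mathcal D_t|\le6\mathcal L(\varepsilon/t)+12\tau/\varepsilon .
$$

**Corollary 5.5.** Let Assumptions 1–4 hold, and let $t\ge\tau$ and $m\ge1$ be integers. Choose
$$
\lambda=\max\Big\{t^{-1/(\beta+p)},\ 2\tau/t,\ (B_0/m)^{1/(p\overline\alpha)}\Big\},\qquad\Lambda=t\lambda,\qquad\varepsilon=t\lambda^{\overline\alpha}.
$$
If $\lambda>1$, output zero with an empty dictionary. Then $\mathbb E|\mathcal D_t|\le m$, and
$$\mathbb E\|\bar K_t-K\|_\gamma^2\lesssim\mathcal R_\gamma\qquad\text{for every }\gamma\in[0,\beta].$$

When $\beta+p<1$, the bound $\|\mu(x)\|\le1$ permits a faster rate in $L_2$. We exploit it by clipping, a standard device in online regression [19]. Set
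$$
n=\lfloor t/(4\tau)\rfloor,\qquad\lambda=\max\{n^{-1/(\beta+p)},(B_0/m)^{1/p}\},\qquad\Lambda=\varepsilon=n\lambda .
$$
Run Algorithm 1 on the $n$ pairs $(X_{2\tau(n+s)},X_{2\tau(n+s)+1})$, $1\le s\le n$. For an independent uniform index $S\in\{1,\dots,n\}$, output
$$
\hat\mu(x)=\frac{U_S\phi(x)}{\max\{1,\|U_S\phi(x)\|\}}.
$$
If $n=0$ or $\lambda>1$, output zero with an empty dictionary.

**Theorem 5.6.** Let Assumptions 1–4 hold with $\beta+p<1$. The clipped estimator has expected dictionary size at most $m$, and
$$
\mathbb E\|\hat K-K\|_0^2\lesssim(\tau/t)^{\beta/(\beta+p)}+m^{-\beta/p}.
$$

These two results are proved in Appendices D.3 and D.4.

### 5.3. Tightness of the Bounds

An estimator is any possibly randomized function of $X_1,\dots,X_{t+1}$. Call it *$m$-sparse* if it selects a set $\mathcal D$ of visited states with $\mathbb E|\mathcal D|\le m$ and returns $\hat\mu(x)=F(\Pi\phi(x))$. Here $\Pi$ projects onto the span of $\phi(\mathcal D)$, and $F$ is any data-dependent map of that span into itself.

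Call the estimator *linear* if $F$ is linear. Equivalently, $\hat\mu=U\phi$ with
$$
U=\sum_{y,y'\in\mathcal D}W_{yy'}\,\phi(y)\otimes\phi(y'),
$$
where the weights may depend on the data in any way. Algorithm 1 and the algorithm of [1] produce estimates of this form. The estimator of Theorem 5.6 is $m$-sparse but not linear.

**Theorem 5.7.** Fix $\beta,p\in(0,1]$, $B_{\rm src}\ge1$ and $B_{\rm cap}\ge3/p$. There is a kernel on $\mathbb X=\mathbb N$ satisfying Assumption 1 for which the following holds. Let $t\ge\tau\ge1$ and $m\ge1$ be integers, and let $\gamma\in[0,\beta]$. Let $\mathcal E$ be the supremum of $\mathbb E\|\hat K-K\|_\gamma^2$ over stationary processes satisfying Assumptions 2–4.

(a) Every estimator has $\mathcal E\gtrsim t^{-(\beta-\gamma)/(\beta+p)}+(\tau/t)^{(\beta-\gamma)/\underline\alpha}$.

(b) Every $m$-sparse estimator also has $\mathcal E\gtrsim m^{-(\beta-\gamma)/(p\overline\alpha)}$.

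(c) Every linear $m$-sparse estimator has $\mathcal E\gtrsim\mathcal R_\gamma$.

The proof is in Appendix E. Thus (1) is the minimax order for linear $m$-sparse estimators. Over all $m$-sparse estimators, the minimax order for $\gamma=0$ is
$$
t^{-\frac{\beta}{\beta+p}}+\Big(\frac\tau t\Big)^{\frac{\beta}{\min\{1,\beta+p\}}}+m^{-\frac{\beta}{p\max\{1,\beta+p\}}}.
$$

The costs of dependence and of sparsity both change at $\beta+p=1$.

- If $\beta+p\le1$, a trajectory is worth $t/\tau$ independent transitions in the worst case.
- If $\beta+p>1$, dependence does not affect the rate as long as $\tau\le t^{1-1/(\beta+p)}$. In that range, a dictionary of order $t^p$ is necessary and sufficient for the optimal rate. This is polynomially larger than the effective dimension $t^{p/(\beta+p)}$ that governs scalar regression, because the dictionary must also represent the outputs.

## 6. Discussions and Conclusions

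One pass over a trajectory suffices to learn a mis-specified Koopman operator at the optimal order in sample size, mixing time and dictionary size. In this worst-case sense, batch processing offers no advantage.

The results have several limits. They concern a preconditioned algorithm with averaged or randomly selected iterates, and make no claim about the last iterate of the first-order method in [1]. The optimal tuning uses $\beta$, $p$, $B_{\rm cap}$ and an upper bound on the mixing time. The lower bounds use a constructed kernel, and kernels with an additional embedding property, as in [2], can allow faster rates. Finally, for $\beta+p<1$ and $0<\gamma<\beta$, we determine the minimax order only for linear sparse estimators.

## Appendix A. Proof of Lemma 4.1

Consider one offer of a state $x$, and condition on everything before its random decision. Write $\rho=\|r\|$, and let $Q'$ be the projection after the decision. The discarded part of the feature is $\xi=Q'\phi(x)$.

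With probability $\varepsilon/(\varepsilon+\rho^2)$ the state is rejected, and then $\xi=r$ and $Q'=Q$. Otherwise $\xi=0$ and $Q'=Q-r\otimes r/\rho^2$.

*Part (a).* For each offer,
$$
\mathbb E[\xi\otimes\xi]=\frac{\varepsilon}{\varepsilon+\rho^2}\,r\otimes r=\varepsilon\,\mathbb E[Q-Q'].
$$
Summing over all $2t$ offers gives
$$
\mathbb E\sum\xi\otimes\xi=\varepsilon\,\mathbb E[I-Q_{t+1}]\preceq\varepsilon I,\qquad\mathbb E\sum\|\xi\|^2=\varepsilon\,\mathbb E|\mathcal D_t|.\tag{5}
$$
Taking the trace of the first relation against $U^*U$ proves (a).

*Part (b).* Put $W'=W+(\phi(x_s^+)-\mu(x_s))\otimes a$. Given $\mathcal F_s$, the vector $\phi(x_s^+)-\mu(x_s)$ is centered and has second moment at most one. Hence
$$
\mathbb E[\,|W'|_s^2\,|\,\mathcal F_s]\le|W|_s^2+2\|a\|^2 .
$$

Now condition also on $x_s^+$ and consider its offer, for which $Q=Q_s$. We have $W+\zeta_s\otimes a=W'-\xi\otimes a$. Put $b=W'^*r$, and compare
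$$
\|W'-\xi\otimes a\|^2+\|Q'(W'-\xi\otimes a)\|^2
$$
with $|W'|_s^2$. On rejection, the difference is $-4\langle b,a\rangle+2\rho^2\|a\|^2$, because $Qr=r$. On admission, it is $-\|b\|^2/\rho^2$. The expected difference is therefore
$$
\frac{-4\varepsilon\langle b,a\rangle+2\varepsilon\rho^2\|a\|^2-\|b\|^2}{\varepsilon+\rho^2}\le\frac{4\varepsilon^2+2\varepsilon\rho^2}{\varepsilon+\rho^2}\|a\|^2\le4\varepsilon\|a\|^2 .
$$
The subsequent offer of $x_{s+1}$ can only decrease the norm. This proves (b).

*Part (c).* We count with Gram determinants, as Sun et al. [17] do for the deterministic test. Condition on the data, and let $G$ be the Gram matrix of the $2t$ offered features.

The probability that the admitted offers form a given set $J$ is at most the product of their admission probabilities. By Gram–Schmidt, this product is at most $\det(G_{JJ})/\varepsilon^{|J|}$. Thus
$$
\mathbb E\big[\mathrm e^{|\mathcal D_t|}\,\big|\,\text{data}\big]\le\sum_J(\mathrm e/\varepsilon)^{|J|}\det G_{JJ}=\det(I+\mathrm eG/\varepsilon).
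$$
The matrix $G$ has the same nonzero eigenvalues as the sum of $\phi\otimes\phi$ over the offers. Two applications of Jensen's inequality give $\mathbb E|\mathcal D_t|\le{\rm ld}(\mathrm e\Sigma/\varepsilon)\le3\mathcal I(\varepsilon)$.

The determinant lemma gives $\det(V_{s-1}/\Lambda)=(1-\ell_s)\det(V_s/\Lambda)$. Hence $\sum_s\ell_s\le{\rm ld}(\sum_sz_s\otimes z_s/\Lambda)$. Using $z\otimes z\preceq2\phi\otimes\phi+2\xi\otimes\xi$, the properties of ${\rm ld}$, and (5), we obtain
$$
\mathbb E\sum_s\ell_s\le2\mathcal I(\Lambda)+\frac{2\varepsilon}{\Lambda}\mathbb E|\mathcal D_t|\le2\mathcal I(\Lambda)+\frac{6\varepsilon}{\Lambda}\mathcal I(\varepsilon)\le8\mathcal I(\Lambda).
$$
The last step uses $\varepsilon\le\Lambda$. ∎

## Appendix B. Proof of Lemma 5.2

The vector $V_j^{-1}z_j$ lies in the span of $z_1,\dots,z_j$. For $j<s$, this span is orthogonal to $\phi(x_s)-z_s$. Consequently,
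$$
U_i\phi(x_s)=U_iz_s\quad(i\le s),\qquad U_{s+1}=U_s+(\delta_s+\zeta_s)\otimes V_s^{-1}z_s .\tag{6}
$$

Put $D_s=U_s-U$ and $\Phi_s=|D_sV_{s-1}^{1/2}|_s^2$. Let $a=V_s^{-1/2}z_s$ and $W=D_sV_s^{1/2}+\delta_s\otimes a$. Both are $\mathcal F_s$-measurable. Moreover, $\|a\|^2=\ell_s$ and $D_{s+1}V_s^{1/2}=W+\zeta_s\otimes a$.

Expanding the square and using $D_sz_s+\delta_s=\mu(x_s)-Uz_s$ gives
$$
\begin{aligned}
|W|_s^2&=\Phi_s+|D_sz_s|_s^2+2\langle D_sz_s,(I+Q_s)\delta_s\rangle+\ell_s|\delta_s|_s^2\\
&=\Phi_s+|\mu(x_s)-Uz_s|_s^2-(1-\ell_s)|\delta_s|_s^2 .
\end{aligned}
$$
Lemma 4.1(b) now yields
$$
\begin{aligned}
\mathbb E[\Phi_{s+1}|\mathcal F_s]+(1-\ell_s)\|\delta_s\|^2\le\Phi_s&+4\|\mu(x_s)-U\phi(x_s)\|^2\\
&+4\|U(\phi(x_s)-z_s)\|^2+(2+4\varepsilon)\ell_s .
\end{aligned}
$$
Sum this inequality, and use $\Phi_1\le2\Lambda\|U\|^2$, Lemma 4.1(a,c) and $\varepsilon\le\Lambda$. For every $0\le u\le t$, we get
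$$
\mathbb E\Phi_{u+1}+\sum_{s\le u}\mathbb E\big[(1-\ell_s)\|\delta_s\|^2\big]\le M .
$$
Since $\Phi_s\ge\Lambda\|D_s\|^2$, the first two claims follow. The third follows from Lemma 4.1(c). ∎

## Appendix C. Proof of Lemma 5.3

*(Step 1: minorization.)* Uniform mixing implies a Doeblin condition; see [22] for quantitative equivalences of this kind. We derive the version we need.

Let $q(x,y)$ be the minimum of $1$ and a jointly measurable density of the $\pi$-absolutely continuous part of $P^\tau(\cdot|x)$. Then $\int q(x,y)\pi(dy)\ge3/4$. Since $ab\ge a+b-1$ on $[0,1]^2$,
$$
P^{2\tau}(dy|x)\ge\Big(\int q(x,z)q(z,y)\pi(dz)\Big)\pi(dy)\ge\Big(\int q(z,y)\pi(dz)-\tfrac14\Big)_+\pi(dy).
$$
The last measure does not depend on $x$ and has mass at least $1/2$. Thus $P^{2\tau}=\frac12\nu+\frac12R$ for a probability measure $\nu$ and a Markov kernel $R$. Iterating $\pi=\frac12\nu+\frac12\pi R$ gives
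$$\pi=\sum_{j\ge1}2^{-j}\nu R^{j-1}.$$

*(Step 2: regeneration weights.)* We use a weighted form of Nummelin's splitting [21]. Let $w(x,\cdot)\in[0,1]$ be a jointly measurable density of $\nu/2$ with respect to $P^{2\tau}(\cdot|x)$. Define
$$
w_u=w(x_{u-h},x_u),\qquad A_{s,j}=w_{s+h}\prod_{i=2}^j(1-w_{s+ih}).
$$
Successive conditioning gives
$$\mathbb E[A_{s,j}f_s^2(x_{s+jh})|\mathcal F_s]=2^{-j}\int f_s^2\,d(\nu R^{j-1}).$$
We sum this over $j$. We also use that each factor $1-w_u$ has conditional mean $1/2$ given $\mathcal F_{u-h}$. These two facts give
$$
\mathbb E\int f_s^2d\pi=\sum_{j\ge1}\mathbb E[A_{s,j}f_s^2(x_{s+jh})],\qquad\mathbb E[A_{s,j}|\mathcal F_{s+ih}]=2^{i-j}A_{s,i}\quad(1\le i\le j).\tag{7}
$$
For a fixed $u$, we have $A_{u-jh,j}=w_{u-(j-1)h}\prod_{k=0}^{j-2}(1-w_{u-kh})$. The sum over $j$ telescopes, so
$$
\sum_{(s,j):\,s+jh=u}A_{s,j}\le1 .\tag{8}
$$

*(Step 3: summation.)* Put $\theta=2^{-1/2}$. By (4) and the Cauchy–Schwarz inequality,
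$$
f_s^2(x_{s+jh})\le2g_{s+jh}^2+\frac2{1-\theta}\sum_{i=1}^j\theta^{i-j}\Delta_{s+(i-1)h}^2 .
$$
Multiply by $A_{s,j}$, take expectations, and sum over $s$ and $j$. By (8), the first term contributes at most $2\sum_u\mathbb Eg_u^2$.

The variable $\Delta_{s+(i-1)h}$ is $\mathcal F_{s+ih}$-measurable, and $\theta^{i-j}2^{i-j}=\theta^{j-i}$. By (7) and then (8), the second term contributes
$$
\frac2{(1-\theta)^2}\sum_{s,i\ge1}\mathbb E\big[A_{s,i}\Delta_{s+(i-1)h}^2\big]\le24\sum_u\mathbb E\Delta_u^2 .\qquad∎
$$

## Appendix D. Proofs of the Convergence Results

Throughout, we apply Lemma 5.2 with $U=U^\lambda:=\sum_{\sigma_i>\lambda}\mu_i\otimes e_i$. This operator satisfies
$$
\|\mu-U\phi\|_\gamma^2=\sum_{\sigma_i\le\lambda}\sigma_i^{-\gamma}\|\mu_i\|^2,\qquad\|\mu-U\phi\|_0^2+\lambda\|U\|^2=\mathcal A(\lambda).\tag{9}
$$
When applying Lemma 5.3, we let the process and its filtration continue past the last round.

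### D.1. Proof of Theorem 5.4

*(Step 1: the initial law.)* By (3), the law of $X_s$ is at most $\pi$ plus a positive measure, and the masses of these measures sum to at most $2\tau$. Thus $\Sigma\preceq2tC_{XX}+\Sigma'$, where $\Sigma'\succeq0$ and $\operatorname{Tr}\Sigma'\le4\tau$. It follows that
$$
\mathcal I(u)\le2\mathcal L(u/t)+4\tau/u .
$$
Together with Lemma 4.1(c), this proves the dictionary bound.

Since $\|\mu(x)-U\phi(x)\|^2\le2+2\|U\|^2$ for every $x$, we also have
$$
\sum_{s\le t}\mathbb E\|\mu(x_s)-U\phi(x_s)\|^2\le t\|\mu-U\phi\|_0^2+4\tau(1+\|U\|^2).
$$
Using (9), $2\tau\le\Lambda$ and $\varepsilon\le\Lambda$, we conclude that
$$
M\le14t\mathcal A(\lambda)+64(1+\varepsilon)\mathcal L(\lambda)+208\tau .\tag{10}
$$

*(Step 2: errors along the trajectory.)* Put $D_s=U_s-U$ for $s\le t$ and $D_s=0$ for $s>t$. Take $h=2\tau\le\Lambda$, and define
$$
f_s(x)=\|D_s\phi(x)\|,\qquad g_s=f_s(x_s),\qquad\Delta_s=\|D_{s+h}-D_s\| .
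$$
The triangle inequality gives (4).

Since $\ell_s\le1/\Lambda\le1/2$, Lemma 5.2 gives $\sum_{s\le t}\mathbb E\|\delta_s\|^2\le2M$. For $s\le t$, we have $D_s\phi(x_s)=\mu(x_s)-U\phi(x_s)-\delta_s$. Hence $\sum_s\mathbb Eg_s^2\le M/2+4M\le5M$.

*(Step 3: movement of the iterates.)* We have $\|V_u^{-1}z_u\|^2\le\ell_u/\Lambda\le\Lambda^{-2}$. For $s+h\le t$, use (6) to write
$$
D_{s+h}-D_s=\sum_{u=s}^{s+h-1}\zeta_u\otimes V_u^{-1}z_u+\sum_{u=s}^{s+h-1}\delta_u\otimes V_u^{-1}z_u .
$$
Bound the first sum by iterating Lemma 4.1(b) from $W=0$, and the second by Cauchy–Schwarz. This gives
$$
\mathbb E\Delta_s^2\le\sum_{u=s}^{s+h-1}\Big(\frac{2(2+4\varepsilon)}{\Lambda}\mathbb E\ell_u+\frac{2h}{\Lambda^2}\mathbb E\|\delta_u\|^2\Big).
$$
Each $u$ occurs in at most $h\le\Lambda$ windows, so these terms sum to at most $2M+4M$.

At most $h$ other $\Delta_s$ are nonzero, and each satisfies $\mathbb E\Delta_s^2=\mathbb E\|D_s\|^2\le M/\Lambda$. Therefore $\sum_s\mathbb E\Delta_s^2\le7M$.

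*(Step 4: conclusion.)* Lemma 5.3 gives $\sum_{s\le t}\mathbb E\|D_s\phi\|_0^2\le178M$. Lemma 5.2 gives $\lambda\mathbb E\|D_s\|^2\le M/t$. By convexity and (2),
$$
\mathbb E\|(\bar U_t-U^\lambda)\phi\|_\gamma^2\le179\,\lambda^{-\gamma}M/t .\tag{11}
$$
Combining (9), (10) and (11) proves the theorem. ∎

### D.2. Proof of Theorem 5.1

Epoch $k$ is a trajectory of $P$ with some initial law, and it uses $\lambda_k=2^{-k/2}$. For large $k$, we have $\Lambda\ge2\tau$. Let $Z_k$ be the squared norm inside the expectation in (11) for this epoch, with $\gamma=\beta$. Since $\mathcal L(\lambda)\le1/\lambda$,
$$
\mathbb EZ_k\le C\big(\lambda_k^{-\beta}\mathcal A(\lambda_k)+\lambda_k^{1-\beta}+\tau\lambda_k^{2-\beta}\big)
$$
for a universal constant $C$.

For $0<\beta<1$, summing two geometric series gives
$$\sum_k\lambda_k^{-\beta}\min\{1,\lambda_k/\sigma\}\le C_\beta\sigma^{-\beta}.$$
Thus $\sum_k\lambda_k^{-\beta}\mathcal A(\lambda_k)\le C_\beta B_{\rm src}^2$, and $\sum_k\mathbb EZ_k<\infty$. It follows that $Z_k\to0$ almost surely and in mean. The deterministic error $\|\mu-U^{\lambda_k}\phi\|_\beta$ tends to zero by (9).

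The expected dictionary size in epoch $k$ is at most $6\mathcal L(2^{-k})+12\tau$, and only two epochs are stored. By dominated convergence, $\lambda\mathcal L(\lambda)\to0$ as $\lambda\to0$. The size claims follow. ∎

### D.3. Proof of Corollary 5.5

If $\lambda>1$, then $\mathcal R_\gamma\gtrsim1$, and the zero estimate has squared error at most $B_{\rm src}^2$.

Suppose that $\lambda\le1$. Then $1\le\varepsilon\le\Lambda$. The first term in Theorem 5.4 is at most $2B_{\rm src}^2\lambda^{\beta-\gamma}$. For the others,
$$
\mathcal A(\lambda)\le B_{\rm src}^2\lambda^\beta,\qquad\frac{(1+\varepsilon)\mathcal L(\lambda)}t\le2B_{\rm cap}\lambda^{\overline\alpha-p}\le2B_{\rm cap}\lambda^\beta,\qquad\frac\tau t\le\lambda^\beta .
$$
The error is therefore $\lesssim\lambda^{\beta-\gamma}\lesssim\mathcal R_\gamma$. Since $\overline\alpha-1\le p\le p\overline\alpha$,
$$
\mathbb E|\mathcal D_t|\le6B_{\rm cap}\lambda^{-p\overline\alpha}+6\lambda^{1-\overline\alpha}\le B_0\lambda^{-p\overline\alpha}\le m .\qquad∎
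$$

### D.4. Proof of Theorem 5.6

The squared error is always at most $4$, so we may assume $n\ge1$ and $\lambda\le1$. Then $n\lambda^\beta\ge\lambda^{-p}\ge1$.

By (3), the law of the data used is within $2^{-2n-1}$ of its stationary version in total variation. Passing to that version changes the risk by at most $1/n\le\lambda^\beta$. It changes the expected dictionary size by at most $1$.

Under stationarity, $\mathcal I(\Lambda)\le2\mathcal L(\lambda)$. The original expected size is thus at most $6\mathcal L(\lambda)+1\le B_0\lambda^{-p}\le m$. In the stationary version, since $1-p>\beta$,
$$
M\le6n\mathcal A(\lambda)+64(1+n\lambda)\mathcal L(\lambda)\lesssim n\lambda^\beta .
$$

We apply Lemma 5.3 to the subsampled process with $h=1$. For $s\le n$, set
$$
f_s(x)=\min\{2,\|\mu(x)-U_s\phi(x)\|\},\qquad g_s=\Delta_s=3\big(\sqrt{\ell_s}+\sqrt{1-\ell_s}\,\|\delta_s\|\big).
$$
Set $g_{n+1}=\Delta_{n+1}=2$, and let all remaining $f_s,g_s,\Delta_s$ be zero.

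Condition (4) asks that $f_s(x_u)\le\sum_{i=s}^ug_i$ for $s\le n$ and $u>s$. If $u>n$ or $\sum_{i=s}^u\ell_i\ge1/2$, the right side is at least $2$, and the condition holds.

Otherwise, the relations $V_{j-1}\succeq(1-\ell_j)V_j$ give $V_i\succeq V_u/2$ for $s\le i<u$. By Cauchy–Schwarz,
$$|\langle V_i^{-1}z_i,z_u\rangle|\le\sqrt{2\ell_i\ell_u}\le\sqrt{\ell_i}.$$
Using (6) and $\|\zeta_i\|\le2$, we obtain
$$
\|\mu(x_u)-U_s\phi(x_u)\|\le\|\delta_u\|+\sum_{i=s}^{u-1}\sqrt{\ell_i}\,(\|\delta_i\|+2)\le\sum_{i=s}^ug_i .
$$
The last step holds because every $\ell_i$ in this window is below $1/2$. This verifies (4).

Lemma 5.2 gives $\sum_s\mathbb Eg_s^2\le27M+4$. Clipping is the projection onto the unit ball, which contains $\mu(x)$. Hence $\|\hat\mu(x)-\mu(x)\|\le f_S(x)$. By Lemma 5.3, the risk is at most $26(27M+4)/n\lesssim\lambda^\beta$. Since $n\ge t/(8\tau)$, this is the claimed bound. ∎

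## Appendix E. Proof of Theorem 5.7

We construct countably many finite state spaces, each with Euclidean features of norm at most one. Let $\mathbb X$ be their disjoint union, identified with $\mathbb N$. Features from different pieces are taken to be orthogonal, and $\kappa$ is the inner product of features. This kernel depends only on $\beta$ and $p$.

Each process below lives on one piece and starts from its invariant law $\pi$. From states outside that piece, it jumps directly to $\pi$. Since $\log(1+x)\le x^p/p$, Assumption 4 holds whenever $\sum_i\sigma_i^p\le3$.

### E.1. A Family of Processes

Take a law $\varpi$ on a finite index set, numbers $|c_i|\le1/4$, and vectors $f_i$ with $\|f_i\|^2\le1/2$. Let $v$ be orthogonal to all $f_i$, with $\|v\|^2=1/2$. The states are triples $(i,a,b)$ with $a,b\in\{\pm1\}$, and
$$
\phi(i,a,b)=af_i+bv .
$$
The three components of the next state are drawn independently:

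- With probability $\vartheta=\min\{1,2/\tau\}$, the index is redrawn from $\varpi$. Otherwise it is kept.
- The sign $a'$ is uniform.
- The sign $b'$ has mean $c_ia$.

The invariant law is $\varpi$ with independent uniform signs, and $\mu(i,a,b)=c_iav$.

Assumption 2 holds. For $\tau=1$, the distance to $\pi$ after one step is $|c_i|/2$. For $\tau\ge2$, the signs after $\tau$ steps are uniform and independent of the index. The distance is then at most $(1-\vartheta)^\tau\le\mathrm e^{-2}$.

We will mostly use the following special case. The indices are $0,\dots,d$, with $f_0=0$ and $c_0=0$. For $i\ge1$, take
$$
\varpi_i=w,\qquad f_i=\sqrt{\sigma/w}\,u_i,\qquad c_i=\eta\omega_i,
$$
where the $u_i$ are orthonormal and $\omega\in\{\pm1\}^d$.

The nonzero eigenvalues are $1/2$ and $\sigma$, the latter with multiplicity $d$. The eigenfunctions for $\sigma$ are $e_k=a\mathbf 1_{\{i=k\}}/\sqrt w$, and $\mu_k=\eta\sqrt w\,\omega_kv$. All assumptions therefore hold if
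$$
dw\le1,\quad\sigma\le w/2,\quad\eta\le1/4,\quad\eta^2dw\le\sigma^\beta,\quad d\sigma^p\le1 .\tag{12}
$$

We use Assouad's argument [24]. Suppose that flipping one sign of $\omega$ changes the law of the trajectory by at most $1/2$ in total variation. Under a uniform prior on $\omega$, the sign of $\langle\hat\mu_k,v\rangle$ then differs from $\omega_k$ with probability at least $1/4$. Each such error costs at least $\sigma^{-\gamma}\eta^2w/2$. Hence
$$
\mathcal E\ge\eta^2dw\,\sigma^{-\gamma}/8 .\tag{13}
$$

### E.2. Proof of Part (a)

*Sample size.* For any integer $d\ge1$, the choices
$$
w=1/d,\qquad\sigma=d^{-1/p}/2,\qquad\eta^2=\sigma^\beta/16\tag{14}
$$
satisfy (12). Take $d=\lceil t^{p/(\beta+p)}\rceil$. The Kullback–Leibler divergence between neighboring trajectory laws is
$$
tw\,\eta\log\frac{1+\eta}{1-\eta}\le3tw\eta^2\le\frac3{16}.
$$
Pinsker's inequality and (13) give $\mathcal E\gtrsim\sigma^{\beta-\gamma}\gtrsim t^{-(\beta-\gamma)/(\beta+p)}$.

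*Mixing time.* Take
$$
w=\frac{\tau}{8t},\qquad\sigma=\tfrac12w^{1/\underline\alpha},\qquad d=\lfloor w^{\beta/\underline\alpha-1}\rfloor,\qquad\eta=\tfrac14 .
$$
Since $\beta\le\underline\alpha=\min\{1,\beta+p\}$, we have $d\ge1$, and (12) holds.

A given index $k\ge1$ is visited with probability at most $w(1+t\vartheta)\le3/8$. Flipping $\omega_k$ does not change the probability of any path that avoids $k$. Thus (13) applies and gives $\mathcal E\gtrsim w^{(\beta-\gamma)/\underline\alpha}$. ∎

### E.3. Proof of Part (b)

*The case $\beta+p\le1$.* Use (14) with $d=2m$ and any $\omega$. If no dictionary state has index $k$, then $\Pi u_k=0$. In that case, $\hat\mu(k,a,b)$ does not depend on $a$, so $\hat\mu_k=0$. At least $m$ indices are missing in expectation. Therefore
$$
\mathcal E\ge m\sigma^{-\gamma}\eta^2w/2\gtrsim m^{-(\beta-\gamma)/p}.
$$

*The case $\beta+p>1$.* We use a process whose outputs occupy many directions. Put
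$$
d=\lceil(2m)^{1/(\beta+p)}\rceil,\quad k=\lceil d^{\beta+p-1}\rceil,\quad J=dk,\quad\sigma=\tfrac12d^{-1/p},\quad\sigma'=\tfrac12J^{-1/p}.
$$
Then $2m\le d^{\beta+p}\le J\le2d^{\beta+p}$. Partition $\{1,\dots,J\}$ into sets $S_1,\dots,S_d$ of size $k$.

The states are $(i,a,j,b)$ with $1\le i\le d$, $1\le j\le J$ and $a,b\in\{\pm1\}$. With all $u_i,v_j$ orthonormal, set
$$
\phi(i,a,j,b)=\sqrt{d\sigma}\,au_i+\sqrt{J\sigma'}\,bv_j .
$$
With probability $3/4$, the next state is uniform. Otherwise, $(i',a')$ is uniform, $j'$ is independently uniform on $S_i$, and $b'=a$.

The uniform law is invariant, and Assumption 2 holds for every $\tau\ge1$. The eigenvalues are $\sigma$ and $\sigma'$, with multiplicities $d$ and $J$. Hence $\sum_i\sigma_i^p\le2$. The embedding is
$$
\mu(i,a,j,b)=\frac{a\sqrt{J\sigma'}}{4k}\sum_{l\in S_i}v_l .
$$
All its coordinates lie in the eigenspace of $\sigma$, and $\|\mu\|_0^2=d\sigma'/16$. The bounds on $J$ give $d\sigma'\asymp d^{-\beta/p}$ and $d\sigma'\le\sigma^\beta$. Thus Assumption 3 holds.

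If no dictionary state has third component $l$, then $\langle v_l,\hat\mu(\cdot)\rangle=0$. That coordinate contributes $\sigma^{-\gamma}d\sigma'/(16J)$ to the squared error. At least $J/2$ coordinates are missing in expectation. Therefore
$$
\mathcal E\ge\sigma^{-\gamma}d\sigma'/32\gtrsim d^{-(\beta-\gamma)/p}\gtrsim m^{-(\beta-\gamma)/(p(\beta+p))}.\qquad∎
$$

### E.4. Proof of Part (c)

Given (a) and (b), it remains to show $\mathcal E\gtrsim(\tau/t)^{\beta-\gamma}$. Use the general family of Section E.1 with indices $\{0,1\}$ and
$$
\varpi_1=w=\frac{\tau}{8t},\quad f_0=\frac{\sqrt w}2u_1,\quad f_1=\frac{u_1+u_2}2,\quad c_0=\eta=\frac{w^{\beta/2}}4,\quad c_1=0 .
$$
On the span of $u_1$ and $u_2$, the covariance matrix is
$$\frac w4\begin{pmatrix}2-w&1\\1&1\end{pmatrix}.$$
Both of its eigenvalues lie in $[w/16,w]$. The corresponding eigenfunctions span the same space as $a\mathbf 1_{\{i=0\}}$ and $a\mathbf 1_{\{i=1\}}$. Thus $\|\mu\|_\beta^2\le(w/16)^{-\beta}\eta^2/2\le1$. There are three nonzero eigenvalues in total, so Assumption 4 also holds.

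With probability at least $5/8$, index $1$ is never visited. A linear sparse estimate $U$ then has $Uu_2=0$. Put $y=Uu_1/2$. The coefficient of $a$ in $\hat\mu$ is $\sqrt w\,y$ at index $0$ and $y$ at index $1$. On this event,
$$
\|\hat\mu-\mu\|_\gamma^2\ge w^{-\gamma}\big[(1-w)\|\sqrt w\,y-\eta v\|^2+\|\sqrt w\,y\|^2\big]\ge\frac{1-w}{4}\,\eta^2w^{-\gamma}\gtrsim w^{\beta-\gamma}.\qquad∎
$$
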